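# Sharp bounds on the statistics of fermions in a $d$-dimensional box of arbitrary shape

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how strongly a hard wall of arbitrary shape can concentrate noninteracting fermions of given Fermi energy. We allow any open box in $d\ge1$ dimensions, a nonnegative potential and a magnetic field. We prove that no normalized superposition of occupied orbitals puts more weight in a region of given volume than the ground state of one particular ball can. As a consequence, the zero temperature density is at most $C_d$ times the free bulk density, with optimal constants $C_1=2$, $C_2=2.566\ldots$ and $C_3=3$. Without a magnetic field, we also find the sharp bound on the second eigenvalue of the restricted kernel, and show that the smallest possible hole probability vanishes cubically at a critical volume, with an explicit amplitude. The sharp density bound extends to Riesz means of order up to an explicit $\gamma_d>1$ and, with an exponentially small error, to low temperature.

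---

A hard wall empties a thin layer of a Fermi gas and leaves Friedel oscillations behind it. Lacroix-A-Chez-Toine, Le Doussal, Majumdar and Schehr [1] found that a single kernel describes this layer for all smooth walls. They deduced the hole probability that governs the fermion closest to a spherical wall (see also [2]). They also found that a wedge has a different kernel, which depends on its angle. A wall with structure on the scale of the Fermi wavelength can therefore change the local statistics, and it is natural to ask by how much. At a given Fermi energy, how high a density can a wall build up? How likely can it make a small region to be occupied? In this Letter we answer the first question exactly, and the second near the volume at which occupation can become certain. Both answers follow from one isoperimetric inequality for the kernel.

We use units $\hbar=2m=1$. A *box* is any open set $\mathcal D\subset\mathbb R^d$, with single particle Hamiltonian

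$$H=(-i\nabla-A)^2+V \tag{1}$$

and Dirichlet boundary conditions. Throughout, $V\ge0$ is locally bounded in $\mathcal D$ and $A\in C^1(\mathcal D;\mathbb R^d)$. Nothing is assumed about the wall, and functions are extended by zero outside $\mathcal D$. At $T=0$ all states of energy at most $\mu=k_F^2>0$ are filled. They span a space $\mathcal H_\mu$, whose projector $P$ has kernel $K_\mu(x,y)$. The density is $\rho(x)=K_\mu(x,x)$, and its free bulk value is

$$\rho_0=\rho_0(\mu)=\frac{\mu^{d/2}}{(4\pi)^{d/2}\,\Gamma(1+d/2)} .$$

For a measurable region $\Omega\subset\mathbb R^d$ of finite volume, let $p_1\ge p_2\ge\dots$ be the eigenvalues of $1_\Omega P1_\Omega$. The number $N_\Omega$ of fermions in $\Omega$ has the law of a sum of independent Bernoulli variables with these parameters [3]. In particular the hole probability is

$$Q(\Omega)=\mathrm{Prob}(N_\Omega=0)=\prod_i(1-p_i). \tag{2}$$

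Let $j_1<j_2<\dots$ be the positive zeros of $J_{d/2-1}$, and $B_r$ the centred ball of radius $r$. The ball $B=B_R$ with $R=j_1/k_F$ has its lowest level exactly at $\mu$. Let $\phi$ be its positive normalized ground state and $v_*$ its volume, and set

$$\Lambda(v)=\int_{B_r}\phi^2,\qquad |B_r|=v. \tag{3}$$

Thus $\Lambda(v)<1$ exactly when $v<v_*$. In $d=3$, for instance, $\Lambda=(2k_Fr-\sin 2k_Fr)/2\pi$ for $r\le R$. Our main result is the following.

**Theorem 1.** *For every box and every region $\Omega$,*

$$p_1=\sup_{f\in\mathcal H_\mu,\ \|f\|_2=1}\int_\Omega|f|^2\ \le\ \Lambda(|\Omega|). \tag{4}$$

*If $A=0$, then also $p_2\le\Lambda(|\Omega|/2)$. For every volume, the first bound is attained in the box $B$, and the second in two disjoint copies of $B$.*

For $\Omega=\mathcal D$ the two bounds reduce to the Faber–Krahn and Krahn–Szegő inequalities [4]. When $f$ is a single Dirichlet eigenfunction, (4) is Chiti's comparison theorem [5], whose stability was studied recently in [6]. The new point is that $f$ may combine any number of levels with arbitrary coefficients. By majorization, (4) gives the sharp inequalities $\|f\|_q\le\|\phi\|_q\|f\|_2$ on $\mathcal H_\mu$ for all $2\le q\le\infty$. A concentration inequality of similar form holds for the short-time Fourier transform [7], but its proof uses holomorphic functions, which are not available here.

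Small regions give the density.

**Theorem 2.** *For every box and every $x\in\mathcal D$,*

$$\rho(x)\le\phi(0)^2=C_d\,\rho_0,\qquad C_d=\frac{2d}{j_1^2\,J_{d/2}(j_1)^2}. \tag{5}$$

*Suppose now that $V=A=0$. Equality holds at the centre of $B$, and it forces the component of $\mathcal D$ containing $x$ to be the ball $x+B$, up to a null set. In a fixed bounded box holding $N=N(\mu)$ fermions,*

$$\limsup_{\mu\to\infty}\ \frac{\sup_x\rho(x)}{N/|\mathcal D|}\le C_d ,$$

*and for $d\ge2$ there is a bounded connected box for which this is an equality.*

The best earlier bound that we know to hold at every point of every box comes from the heat kernel [8], and has the constant $\Gamma(1+d/2)(2e/d)^{d/2}$. The bounds of [9] are better far from the wall, but diverge near it. The table compares (5) with the heat kernel bound and with the highest peak of the smooth wall profile of [1].

| $\max\rho/\rho_0$ | $d=1$ | $d=2$ | $d=3$ | $d\to\infty$ |
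|---|---|---|---|---|
| smooth wall [1] | 1.217 | 1.132 | 1.086 | 1 |
| optimal wall, Eq. (5) | 2 | 2.566 | 3 | $2.56\,d^{1/3}$ |
| heat kernel bound [8] | 2.066 | 2.718 | 3.243 | $\sqrt{\pi d}$ |

We next apply these bounds to the counting statistics. Let $0<|\Omega|<v_*$ and $\Lambda=\Lambda(|\Omega|)$. Since $p(1-p)$ and $\ln(1-p)$ are concave and vanish at $p=0$, Eq. (4) gives

$$\mathrm{Var}\,N_\Omega\ge(1-\Lambda)\langle N_\Omega\rangle,\qquad Q(\Omega)\ge(1-\Lambda)^{\langle N_\Omega\rangle/\Lambda}. \tag{6}$$

Both are equalities for a centred ball in the box $B$. So no wall can guarantee that a region smaller than $v_*$ is occupied. Hole probabilities have been computed in spherical geometries [1,10]. Here we minimize over all geometries.

**Theorem 3.** *Fix $\mu$, and let $q(v)$ be the infimum of $Q(\Omega)$ over all boxes with $A=0$, all $V\ge0$ and all regions of volume $v$. Then $q(v)>0$ for $v<v_*$, $q(v)=0$ for $v\ge v_*$, and*

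$$q(v)\sim1-\Lambda(v)\sim\frac{2j_1^2}{3d^3}\Big(1-\frac v{v_*}\Big)^3\qquad\text{as } v\uparrow v_* . \tag{7}$$

The exponent is the Weibull exponent of [1], and it has the same origin: a wave function vanishes linearly at a wall. The content of (7) is that adding more fermions cannot lower even the amplitude.

*Spherical box.* It is useful to let the ground state energy $\varepsilon$ of the comparison ball differ from $\mu$. In this paragraph $R=j_1/\sqrt\varepsilon$, and $B$, $\phi$ refer to this radius. The radial levels of $B$ are $\varepsilon_n=j_n^2/R^2$, with $\varepsilon_1=\varepsilon$. Let $\chi_z$ be the radial solution of $-\Delta\chi=z\chi$ with $\chi_z(0)=1$. For $E<\bar\varepsilon=(\varepsilon_1+\varepsilon_2)/2$ and $0\le r\le R$, define

$$w_r(E)=\frac{\int_{B_r}\phi\,\chi_{2E-\varepsilon}}{\int_{B}\phi\,\chi_{2E-\varepsilon}} . \tag{8}$$

All our bounds rest on the following comparison.

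**Theorem 4.** *Let $0\le M<\bar\varepsilon$ and $0\le r\le R$. For every box, every $f\in\mathcal H_M$ and every $\Omega$ of volume $|B_r|$,*

$$\int_\Omega|f|^2\le\langle f,w_r(H)f\rangle. \tag{9}$$

*If $A=0$ and $f$ is real, the left side may be replaced by $\int_{\Omega_+}f_+^2+\int_{\Omega_-}f_-^2$. Here $f_\pm$ are the positive and negative parts of $f$, and $\Omega_\pm$ each have volume $|B_r|$.*

Let $\nu_x$ be the local density of states at $x$, so that $\nu_x([0,M])=K_M(x,x)$. The limit $r\to0$ of (9) reads

$$\int_{[0,\bar\varepsilon)}W\,d\nu_x\le C_d\,\rho_0(\varepsilon),\qquad W(E)=\prod_{n\ge2}\Big(1-\frac{2(E-\varepsilon)}{\varepsilon_n-\varepsilon}\Big). \tag{10}$$

Products of this type describe the time to quasi-stationarity of birth and death chains [11]. That theory suggested (10) to us, but the proof does not use it.

*General domain.* Chiti's argument, like Talenti's [12], integrates $-\Delta|f|\le\mu|f|$ over the superlevel sets of $|f|$. For a superposition this differential inequality is false. Suppose, however, that $f$ and $\Omega$ are jointly extremal in (4). Then $P1_\Omega f=p_1f$, and hence

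$$\int_\Omega\bar f\,Hf=p_1\langle f,Hf\rangle\le\mu\int_\Omega|f|^2 .$$

So the integrated inequality does hold on one superlevel set. We make one set suffice by also optimizing over its volume, because the second order condition in the volume controls the flux through its boundary. Section A below turns this idea into a proof.

*Finite temperature.* Since $W$ is a smooth cutoff, (10) also controls other occupation functions. Let $n(E)=1/(1+e^{(E-\mu)/T})$ and $\rho_T(x)=\int n\,d\nu_x$. Let $\gamma_d=\frac d4(j_2^2/j_1^2-1)$. This number exceeds $1$ for all $d$, and equals $2$, $2.134\ldots$, $9/4$ for $d=1,2,3$.

**Theorem 5.** *With suprema taken over all boxes and all points,*

$$\sup\int(\mu-E)_+^\gamma\,d\nu_x(E)=\max_{0<\varepsilon<\mu}C_d\,\rho_0(\varepsilon)(\mu-\varepsilon)^\gamma\qquad\text{for } 0<\gamma\le\gamma_d, \tag{11}$$

*and, as $T/\mu\to0$,*

$$\sup\rho_T(x)=\max_{\varepsilon>0}C_d\,\rho_0(\varepsilon)\,n(\varepsilon)+O\big(\mu^{d/2}e^{-\mu/(dT)}\big). \tag{12}$$

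With $\theta=dT/2\mu$, the right side of (12) is $C_d\rho_0\,[1-\theta\ln(e/\theta)+O(\theta^2\ln^2\theta)]$. The highest possible peak thus drops by a term of order $T\ln(\mu/T)$, whereas the bulk density changes only by $O(T^2)$.

In conclusion, a single fermion in a ball sets the limit on how far any wall can concentrate a Fermi gas, whatever the number of particles. Several questions remain open. We have not determined $q(v)$ away from $v_*$. For $d\ge3$ and small $v$ it is strictly below $1-\Lambda(v)$, because sharing $\Omega$ among many copies of $B$ brings $Q$ down to $e^{-C_d\rho_0v}$. Nor do we know the optimal box for $\gamma>\gamma_d$ or at general temperature, or whether $C_d$ survives repulsive interactions.

---

# Supplementary Material

## A) Proof of the comparison inequality

In this section $B$ and $\phi$ refer to the energy $\varepsilon$. Primes denote derivatives in $r$, and $S(r)=|\partial B_r|$, with $S=2$ when $d=1$.

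### A.1) Spherical box: the comparison functions

The product formula for Bessel functions gives

$$\chi_z(r)=\prod_{n\ge1}\Big(1-\frac{zr^2}{j_n^2}\Big),\qquad \phi=\phi(0)\chi_\varepsilon\ \text{ in } B. \tag{S1}$$

It follows that

$$b(r)=\frac{d-1}{r}+2\,\frac{\phi'(r)}{\phi(r)}$$

is decreasing on $(0,R)$. Green's formula gives

$$S\,(\phi\chi_z'-\phi'\chi_z)(r)=(\varepsilon-z)\int_{B_r}\phi\chi_z . \tag{S2}$$

Put $z=2E-\varepsilon$, so that $z<\varepsilon_2$. We need three properties of (8).

**(i)** *$w_r(E)$ is well defined, continuous, and positive for $0<r\le R$.* If $z\le\varepsilon$, then $\chi_z>0$ on $[0,R)$. If $\varepsilon<z<\varepsilon_2$, then $\chi_z$ changes sign exactly once and $\chi_z(R)<0$. In that case $\int_{B_r}\phi\chi_z$ first increases and then decreases, and it is positive at $r=R$ by (S2).

**(ii)** *$w_r''-b\,w_r'=-2(E-\varepsilon)\,w_r$.* The derivative of $\int_{B_r}\phi\chi_z$ is $S\phi\chi_z$, so this is a rewriting of (S2).

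**(iii)** *$w_r(E)\le w_r(\varepsilon)=\int_{B_r}\phi^2$ for $E\le\varepsilon$.* By (S2), $\chi_z/\phi$ is then nondecreasing. Reweighting the probability density $\phi^2$ by this ratio moves mass outwards.

### A.2) General domain: Kato's inequality

We use the diamagnetic inequality [13]: $|e^{-sH}f|\le e^{s\Delta}|f|$, where $\Delta$ is the Laplacian on $\mathbb R^d$. For $A=0$, the operator $e^{-sH}$ also preserves positivity.

Let $f\in\mathcal H_M$. Writing $f=e^{-sH}e^{sH}f$ gives

$$\|f\|_\infty\le(8\pi s)^{-d/4}\|e^{sH}f\|_2 . \tag{S3}$$

So $f$ and $Hf$ are bounded. By interior elliptic regularity, $f$ belongs to $C^1(\mathcal D)\cap H^2_{\rm loc}(\mathcal D)$.

We treat both statements of Theorem 4 together. The *parts* $u_i$ of $f$ are the single function $|f|$ in the first case, and the two functions $f_\pm$ in the second. For a part $u$, put $\sigma=\bar f/|f|$ on $\{u>0\}$ and $\sigma=0$ elsewhere, and let $g=\mathrm{Re}(\sigma Hf)$.

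In both cases $\mathrm{Re}(\sigma e^{-sH}f)\le e^{s\Delta}u$, with equality at $s=0$. Pair this with a nonnegative function $\xi$ and differentiate at $s=0$. The choice $\xi=u$ shows that $u\in H^1(\mathbb R^d)$. We then obtain Kato's inequality across the wall:

$$\int\nabla\xi\cdot\nabla u\le\int\xi g\qquad\text{for all } 0\le\xi\in H^1(\mathbb R^d). \tag{S4}$$

This derivation works for every $f$ in the operator domain of $H$.

For $f\in\mathcal H_M$, the part $u$ is in $H^2_{\rm loc}$ on the open set $\{u>0\}$. Hence $\Delta u=0$ almost everywhere on each positive level set, and (S4) gives

$$g\ge0\quad\text{a.e. on } \{u=t\},\qquad t>0. \tag{S5}$$

### A.3) An inequality on one superlevel set

Let $U_i(r)$ be the symmetric decreasing rearrangement of $u_i$. We use the Pólya–Szegő inequality $\int|\nabla U|^2\le\int|\nabla u|^2$, also for truncations of $u$, and the fact that rearrangement is a contraction in $L^2$ [14]. Each $U_i$ is locally absolutely continuous for $r>0$. Put

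$$I_f(r)=\sum_i\int_{B_r}U_i^2 .$$

This function is jointly continuous in $(f,r)$, it is $C^1$ in $r>0$, and $I_f\le\|f\|_2^2$. It is the maximum of the left side in Theorem 4 over the admissible sets. So we must prove that $I_f(r)\le\langle f,w_r(H)f\rangle$.

For given $r$, let $t_i=U_i(r)$. The maximum is attained by any sets $\Omega_i$ of volume $|B_r|$ with $\{u_i>t_i\}\subset\Omega_i\subset\{u_i\ge t_i\}$. Let $\Omega$ be the disjoint union of the sets $\Omega_i\cap\{u_i>0\}$. Then $I_f(r)=\int_\Omega|f|^2$.

**Lemma.** *Let $0<r<R$. Suppose that $y$ is $C^2$ and $y\ge I_f$ near $r$, with $y(r)=I_f(r)$. Then $y'(r)\ge0$ and*

$$\mathrm{Re}\int_\Omega\bar f\,(H-\varepsilon)f\ \ge\ -\tfrac12\big[y''(r)-b(r)y'(r)\big]. \tag{S6}$$

*Proof.* Fix a part and drop its index. Define

$$D=\limsup_{h\downarrow0}\frac{U(r-h)^2-U(r)^2}{h}.$$

We first show that

$$\int_{\Omega_i}ug\ \ge\ \int_{B_r}|\nabla U|^2+\tfrac12S(r)D. \tag{S7}$$

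Suppose that $t=0$. Then $U(r-h)^2\le h\int_{r-h}^rU'^2=o(h)$, so $D=0$. Now (S7) follows from (S4) with $\xi=u$ and the Pólya–Szegő inequality.

Suppose that $t>0$. For $\delta>0$, use in (S4) the function

$$\xi_\delta=(u-t)_++t\min\{1,(u-t)_+/\delta\}.$$

It satisfies $0\le\xi_\delta\le u$ and tends to $u1_{\{u>t\}}$ as $\delta\to0$. We get

$$\int\xi_\delta\,g\ \ge\ \int_{\{u>t\}}|\nabla u|^2+\frac t\delta\int_{\{t<u<t+\delta\}}|\nabla u|^2 .$$

The first integral on the right is at least $\int_{B_r}|\nabla U|^2$. If $\delta=U(r-h)-t>0$, the Pólya–Szegő and Cauchy–Schwarz inequalities bound the second from below by

$$\int_{r-h}^rS\,U'^2\ \ge\ S(r-h)\,\delta^2/h .$$

Let $h\to0$ along a sequence realizing $D=2t\limsup\delta/h$. (If $D=0$, simply drop the second term and let $\delta\to0$.) This proves (S7) with $\{u>t\}$ in place of $\Omega_i$. The rest of $\Omega_i$ contributes a nonnegative amount by (S5), so (S7) holds.

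Since $\phi>0$ on the closure of $B_r$, integration by parts gives

$$\int_{B_r}\big(|\nabla U|^2-\varepsilon U^2\big)=\int_{B_r}\phi^2\Big|\nabla\frac U\phi\Big|^2+S\,\frac{\phi'}{\phi}\,t^2\ \ge\ S\,\frac{\phi'}{\phi}\,t^2 .$$

Combine this with (S7) and sum over the parts. As $S\sum_it_i^2=I_f'(r)=y'(r)$, we find that $y'(r)\ge0$ and

$$\mathrm{Re}\int_\Omega\bar f(H-\varepsilon)f\ \ge\ \frac{\phi'}{\phi}\,y'+\frac S2\sum_iD_i . \tag{S8}$$

Finally, $I_f-y$ has a local maximum at $r$. By the mean value theorem there are $h_k\downarrow0$ with $I_f'(r-h_k)\ge y'(r-h_k)$. Since $\sum_iU_i^2=I_f'/S$, it follows that $\sum_iD_i\ge-(y'/S)'(r)$. Inserting this in (S8) gives (S6). ∎

### A.4) The extremal orbital: proof of Theorem 4

Suppose that $I_{f_0}(r_0)>\langle f_0,w_{r_0}(H)f_0\rangle$ for some $f_0\in\mathcal H_M$. Since $w_0=0$ and $w_R=1$, we have $0<r_0<R$. Fix $\tau,\kappa>0$ so small that $r_0<R-\tau$, $M+\kappa<\bar\varepsilon$, and

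$$I_{f_0}(r_0)>\langle f_0,w_{r_0+\tau}(H+\kappa)f_0\rangle. \tag{S9}$$

By (i), the minimum $c$ of $w_r(E)$ over $\tau\le r\le R$ and $0\le E\le M+\kappa$ is positive.

The box may be unbounded, so we first reduce to finite dimension. Split $[0,M]$ into finitely many intervals $\mathcal I_k$ of length at most $\eta$, and choose $E_k\in\mathcal I_k$. Let $X$ be the span of the orthogonal vectors $1_{\mathcal I_k}(H)f_0$, taken over the reals in the second case. Let $L$ act on the $k$th vector as multiplication by $E_k+\kappa$. Then $L$ is self-adjoint on $X$, we have $f_0\in X\subset\mathcal H_M$, and

$$\|(H+\kappa-L)f\|_2\le\eta\|f\|_2\qquad\text{for } f\in X. \tag{S10}$$

Choose $\eta<\kappa\sqrt c$ so small that (S9) still holds with $L$ in place of $H+\kappa$.

Now maximize

$$\frac{I_f(r)}{\langle f,w_{r+\tau}(L)f\rangle}$$

over unit vectors $f\in X$ and $0\le r\le R-\tau$. By compactness the maximum $\Theta$ is attained at some pair $(f,r)$, and $\Theta>1$. The quotient is $0$ at $r=0$ and at most $1$ at $r=R-\tau$. Hence $r$ is an interior point. Let $\Omega_i$ and $\Omega$ be the sets of A.3 for this pair.

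*Variation of the radius.* The function $y(s)=\Theta\langle f,w_{s+\tau}(L)f\rangle$ lies above $I_f(s)$ and touches it at $s=r$. So the Lemma applies to it.

*Variation of the orbital.* For $h\in X$ with parts $u_i[h]$, we have

$$\sum_i\int_{\Omega_i}u_i[h]^2\ \le\ I_h(r)\ \le\ \Theta\langle h,w_{r+\tau}(L)h\rangle ,$$

with equality at $h=f$. The two outer expressions are differentiable in $h$, so their derivatives at $f$ agree:

$$\mathrm{Re}\int_\Omega\bar f\,h=\Theta\,\mathrm{Re}\langle f,w_{r+\tau}(L)h\rangle\qquad\text{for all } h\in X.$$

Take $h=(L-\varepsilon)f$. Using in turn (ii), the monotonicity of $b$ together with $y'(r)\ge0$, and the Lemma, we obtain

$$\begin{aligned}
\mathrm{Re}\int_\Omega\bar f(L-\varepsilon)f&=-\tfrac12\big[y''(r)-b(r+\tau)\,y'(r)\big]\\
&\le-\tfrac12\big[y''(r)-b(r)\,y'(r)\big]\ \le\ \mathrm{Re}\int_\Omega\bar f(H-\varepsilon)f .
\end{aligned}$$

By (S10), this implies $\kappa\|1_\Omega f\|_2^2\le\eta\|1_\Omega f\|_2$. But $\|1_\Omega f\|_2^2=y(r)\ge c$, so $\eta\ge\kappa\sqrt c$. This contradicts the choice of $\eta$. ∎

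## B) Sharp bounds on the kernel and the density

### B.1) The two largest eigenvalues: proof of Theorem 1

Take $\varepsilon=M=\mu$. Theorem 4 and (iii) give (4) for $|\Omega|\le v_*$. For larger regions (4) is trivial.

Now let $A=0$. We may assume that $|\Omega|<2v_*$ and $p_2>0$. Since $P$ is real, there is a two-dimensional space of real functions in $\mathcal H_\mu$ on which $\int_\Omega f^2\ge p_2\|f\|_2^2$. On its unit circle consider the set

$$O=\big\{f:\ |\Omega\cap\{f>0\}|>|\Omega|/2\big\}.$$

It is open by Fatou's lemma, and it is disjoint from $-O$. As the circle is connected, some $f$ lies in neither $O$ nor $-O$. Both sets $\Omega\cap\{\pm f>0\}$ then have volume at most $|\Omega|/2$. The second statement of Theorem 4 and (iii) give $p_2\le\int_\Omega f^2\le\Lambda(|\Omega|/2)$.

In the box $B$ we have $P=|\phi\rangle\langle\phi|$, so a centred ball $\Omega$ gives equality in (4). Two copies of this configuration give equality for $p_2$. ∎

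The bound on $p_2$ fails with a magnetic flux. The punctured unit disc threaded by half a flux quantum has a double level at $\mu=\pi^2$. Taking $\Omega=\mathcal D$ gives $p_2=1$, although $|\Omega|/2=\pi/2<j_1^2/\pi=v_*$.

### B.2) The density: proof of Eqs. (10) and (5)

Divide (9) by $|B_r|$, take for $\Omega$ a ball centred at $x$, and let $r\to0$. This gives

$$|f(x)|^2\le\phi(0)^2\langle f,W(H)^{-1}f\rangle,\qquad W(E)=\phi(0)\int_B\phi\,\chi_{2E-\varepsilon}.$$

By (S2) at $r=R$, the function $W$ is proportional to $\chi_z(R)/(z-\varepsilon)$ with $z=2E-\varepsilon$. Also $W(\varepsilon)=1$. So (S1) identifies $W$ with the product in (10).

Choose $f=W(H)K_M(\cdot,x)$. Both $f(x)$ and $\langle f,W(H)^{-1}f\rangle$ equal $\int_{[0,M]}W\,d\nu_x$, which is therefore at most $\phi(0)^2$. Now let $M\uparrow\bar\varepsilon$. The identity

$$\int_0^{j_1}sJ_{d/2-1}(s)^2\,ds=\tfrac12j_1^2J_{d/2}(j_1)^2$$

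gives $\phi(0)^2=C_d\rho_0(\varepsilon)$, which proves (10). For $\varepsilon=\mu$ we have $W\ge1$ on $[0,\mu]$, and (5) follows.

For the case of equality, and again in Section C, we need a mean value inequality. Let $\varepsilon=\mu$, $f\in\mathcal H_\mu$ and $a=\|(\mu-H)f\|_\infty/\mu$. Then

$$|f(x)|\le\phi(0)\int\big(|f(x+y)|+a\big)\,\phi(y)\,dy . \tag{S11}$$

Indeed, (S4) gives $(\Delta+\mu)(|f|+a)\ge0$. Mollify $|f|+a$, and let $m(r)$ be its spherical mean about $x$. The quantity $S(\phi m'-\phi'm)$ vanishes at $r=0$ and is nondecreasing on $(0,R)$. Hence $m(r)\ge m(0)\phi(r)/\phi(0)$. Integrating against $\phi$ and removing the mollification gives (S11).

Suppose that equality holds in (5). Since $W>1$ on $[0,\mu)$, the measure $\nu_x$ vanishes there. The unit vector $f=K_\mu(\cdot,x)/\phi(0)$ therefore satisfies $Hf=\mu f$ and $f(x)=\phi(0)$. By (S11) and the Cauchy–Schwarz inequality, $|f|=\phi(\cdot-x)$ almost everywhere. If $V=A=0$, then $f$ is real analytic in the component containing $x$ and vanishes outside it. That component must then be $x+B$, up to a null set.

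### B.3) Large $N$: end of the proof of Theorem 2

Let $V=A=0$. Weyl's law $N\sim\rho_0|\mathcal D|$ holds in every bounded open set [9], so (5) gives the bound on the upper limit.

For $d\ge2$, take a cube and a bounded sequence of balls outside it, with disjoint closures and radii tending to zero. Join each ball to the cube by a thin channel that avoids the other balls. Arrange that the $k$th channel meets its sphere in a set of relative area $\omega_k\to0$.

Rescale the box so that the $k$th ball becomes $B_1$. Brownian motion started at the centre survives its first exit from $B_1$ with probability at most $\omega_k$. By the strong Markov property, the diagonal heat kernels of the box and of $B_1$ at the centre differ by at most

$$\omega_k\sup_{s>0}\,(4\pi s)^{-d/2}e^{-1/4s}.$$

These heat kernels are the Laplace transforms of the local densities of states. By the continuity theorem for Laplace transforms, the density at any fixed rescaled Fermi energy $\mu'\in(j_1^2,j_2^2)$ converges to $C_d\rho_0(j_1^2)$. The upper limit in Theorem 2 is therefore at least $C_d(j_1^2/\mu')^{d/2}$. Let $\mu'\downarrow j_1^2$. ∎

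### B.4) Riesz means and low temperature: proof of Theorem 5

The function $Y(s)=\prod_n(1-s/j_n^2)$ satisfies $4sY''+2dY'+Y=0$. Evaluating $Y''/2Y'$ at $s=j_1^2$ gives Calogero's sum rule [15], which we write as

$$\sum_{n\ge2}a_n=\frac d{2\varepsilon},\qquad a_n=\frac{2}{\varepsilon_n-\varepsilon}.$$

In particular $\gamma_d=\sum_{n\ge2}a_n/a_2>1$.

The maximum in (11) is attained at $\varepsilon=d\mu/(d+2\gamma)$. For this value put $a=1/(\mu-\varepsilon)=d/(2\gamma\varepsilon)$. The condition $\gamma\le\gamma_d$ says that $a\ge a_2$, or equivalently $\mu\le\bar\varepsilon$. For $E<\mu$, Bernoulli's inequality gives

$$1-a_n(E-\varepsilon)\ge[1-a(E-\varepsilon)]^{a_n/a}.$$

Multiplying over $n\ge2$ yields $W(E)\ge[(\mu-E)/(\mu-\varepsilon)]^\gamma$. So (10) gives the upper bound in (11). The centre of the ball with ground state energy $\varepsilon$ attains it.

The maximizer in (12) is the unique solution of $2\varepsilon[1-n(\varepsilon)]=dT$. For $T<\mu/d$ it lies below $\mu$. As $T/\mu\to0$ we have $\varepsilon/\mu\to1$ and $n(\varepsilon)\to1$. The corresponding ball gives the lower bound in (12).

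For the upper bound, consider the tangent to $n$ at $\varepsilon$,

$$\ell(E)=n(\varepsilon)\Big[1-\frac d{2\varepsilon}(E-\varepsilon)\Big].$$

By concavity, $n\le\ell$ on $[0,\mu]$. At $E_*=\mu(1+1/d)$ we have $\ell\to1/2$ and $n\to0$. Since $n$ is convex beyond $\mu$, it follows that $n\le\ell$ on all of $[0,E_*]$ once $T/\mu$ is small. For $E\ge E_*$ and $T\le\mu$, we have $n(E)\le e^{-\mu/(dT)}e^{-(E-E_*)/\mu}$. Therefore

$$n(E)\le\ell(E)_++e^{2-\mu/(dT)}\,e^{-E/\mu}\qquad\text{for all } E\ge0 .$$

By the case $\gamma=1$ of (11), $\int\ell_+\,d\nu_x\le C_d\rho_0(\varepsilon)n(\varepsilon)$. By (S3), $\int e^{-E/\mu}d\nu_x\le(\mu/4\pi)^{d/2}$. This proves (12). ∎

The expansion quoted after Theorem 5 follows from $1-n(\varepsilon)=\theta\mu/\varepsilon$ and $\mu-\varepsilon=T\ln\big[n(\varepsilon)/(1-n(\varepsilon))\big]$.

## C) The smallest hole probability

In this section $A=0$, and we scale so that $\mu=\varepsilon=1$.

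### C.1) An almost certainly occupied region holds only one fermion

**Proposition.** *Consider a sequence of boxes $\mathcal D_n$, potentials $V_n\ge0$ and regions $\Omega_n$, with $|\Omega_n|\le v_*$. If $p_1\to1$, then $\sum_{i\ge2}p_i\to0$.*

*Proof.* It suffices to prove the claim along a subsequence of any given subsequence, so we pass to subsequences freely. Let $f_n$ be a real unit vector attaining $p_1$ in (4).

*Step 1: the orbital converges.* By (S4), the rearrangements $U_n$ of $|f_n|$ satisfy

$$\int|\nabla U_n|^2\le\langle f_n,H_nf_n\rangle\le1 .$$

Their mass outside $B$ tends to zero. By Rellich's theorem they converge in $L^2$ to a unit vector of $H_0^1(B)$ with energy at most $1$, which must be $\phi$. Hence $\liminf\|f_n\|_\infty\ge\phi(0)$ and

$$\|(1-H_n)f_n\|_2^2\le\langle f_n,(1-H_n)f_n\rangle\to0 .$$

By (5), $\|(1-H_n)f_n\|_\infty\to0$ as well. Translate each box so that $|f_n(0)|\ge\phi(0)-o(1)$. Then (S11) gives $|f_n|\to\phi$ in $L^2$.

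The $f_n$ are bounded in $H^1$, so they converge in $L^2$ to an $H^1$ function of modulus $\phi$. Since $B$ is connected, the limit is $\pm\phi$, and we may take the plus sign. Finally, $\int_{B\setminus\Omega_n}\phi^2\to0$ and $|\Omega_n|\le|B|$ imply

$$|\Omega_n\setminus B|\le|B\setminus\Omega_n|\to0 . \tag{S12}$$

*Step 2: the ball decouples.* Let $G_n=(H_n+1)^{-1}1_{\mathcal D_n}$, and let $G=(1-\Delta_B)^{-1}$, where $\Delta_B$ is the Dirichlet Laplacian of $B$. These are self-adjoint contractions that preserve positivity. Step 1 shows that $G_n\phi\to\phi/2$.

Let $0\le\psi\in C_c(B)$. The functions $G_n\psi$ are bounded in $H^1$ and lie between $0$ and a fixed multiple of $G_n\phi$. So they are precompact in $L^2$, and every limit point $\zeta$ lies in $H_0^1(B)$. By (S4), $(1-\Delta)G_n\psi\le\psi$. The maximum principle then gives $\zeta\le G\psi$. On the other hand,

$$\langle\phi,\zeta\rangle=\lim\langle G_n\phi,\psi\rangle=\tfrac12\langle\phi,\psi\rangle=\langle\phi,G\psi\rangle .$$

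Since $\phi>0$ in $B$, we conclude that $\zeta=G\psi$.

By linearity, density and iteration, $G_n^k\psi\to G^k\psi$ for all $\psi\in L^2(B)$ and all $k$. The Fermi projectors satisfy $P_n\le(2G_n)^{2k}$. Letting $n\to\infty$ and then $k\to\infty$ gives

$$\limsup_n\|P_n\psi\|_2\le|\langle\phi,\psi\rangle|\qquad\text{for all } \psi\in L^2(B). \tag{S13}$$

*Step 3: the trace converges.* Fix a real $\xi\in C_c^\infty(\mathbb R^d)$ equal to $1$ on $B$. Let $(e_i)$ be a real orthonormal basis of the range of $P_n$. Since $V_n\ge0$,

$$\int|\nabla(\xi e_i)|^2\le\langle\xi e_i,\xi H_ne_i\rangle+\int|\nabla\xi|^2e_i^2 .$$

Sum over $i$. Using the Cauchy–Schwarz inequality for Hilbert–Schmidt norms, $\|H_nP_n\|\le1$ and (5), we get

$$\sum_i\int_B|\nabla e_i|^2\le\phi(0)^2\int\big(\xi^2+|\nabla\xi|^2\big).$$

Let $(\psi_k)$ be an orthonormal Neumann eigenbasis of $B$, with eigenvalues $\alpha_k\to\infty$. The left side equals $\sum_k\alpha_k\|P_n\psi_k\|_2^2$. The series $\int_B\rho_n=\sum_k\|P_n\psi_k\|_2^2$ therefore has uniformly small tails, and (S13) gives

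$$\limsup_n\int_B\rho_n\le\sum_k\langle\phi,\psi_k\rangle^2=1 .$$

By (S12) and (5), the same bound holds for $\int_{\Omega_n}\rho_n=\sum_ip_i$. Since $p_1\to1$, the Proposition follows. ∎

### C.2) The cubic law: proof of Theorem 3

The box $B$ shows that $q(v)\le1-\Lambda(v)$, so $q(v)=0$ for $v\ge v_*$. For $0<v<v_*$, Eqs. (5) and (6) give

$$q(v)\ge(1-\Lambda(v))^{C_d\rho_0v/\Lambda(v)}>0 .$$

Let $v_n\uparrow v_*$, and take any boxes and regions with $|\Omega_n|=v_n$ and $Q(\Omega_n)\le1-\Lambda(v_n)$. Then $Q(\Omega_n)\to0$. Since $\sum_ip_i\le C_d\rho_0v_*$, the product (2) can tend to zero only if $p_1\to1$. Theorem 1 and the Proposition now give

$$Q(\Omega_n)\ge(1-p_1)\Big(1-\sum_{i\ge2}p_i\Big)\ge\big(1-\Lambda(v_n)\big)\big(1-o(1)\big).$$

Hence $q(v)\sim1-\Lambda(v)$.

The normalization of $\phi$ gives $S(R)\phi'(R)^2=2\mu/R$, which is Rellich's identity for the ball. Therefore

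$$1-\Lambda(|B_r|)\sim\frac{2\mu}{3R}(R-r)^3\qquad\text{as } r\uparrow R .$$

Substituting $R-r\sim(R/d)(1-v/v_*)$ and $\mu R^2=j_1^2$ gives (7). ∎
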